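\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\begin{center}
  \Large\bfseries On insensitive service disciplines in stochastic networks
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
  We consider open networks in which the rate of service of each
  individual may depend on the classes and attained services of all
  those present.  Under boundedness and non-degeneracy conditions on
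  the rates, we show that such a network is insensitive at all small
  loads if and only if it is a processor-sharing network in partial
  balance.  Insensitivity thus forces the residual workloads to be
  conditionally independent.  We also construct two disciplines for
  the $M/GI/1$ queue which are told nothing of the workloads or their
  distribution, and which remember only the current busy period.  The
  first is insensitive although this independence fails.  The second
  gives a stochastically smaller queue than processor sharing, at
  every stable load and for every non-exponential distribution of
  positive workloads.
\end{quotation}

\section{Introduction}

A stochastic network is \emph{insensitive} if the stationary
distribution of its occupancy is unaltered by any change in the
workload distributions which preserves their means.  The familiar
sufficient condition has two parts.  The transition rates should
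satisfy the equations of partial balance, and the service discipline
should be \emph{symmetric} in the sense of Kelly (1979), as are
processor sharing and last-in-first-out preemptive resume (LIFO).
Zachary (2007) gives a direct proof of sufficiency, and traces the
phenomenon to the fact that, given the occupancy, the residual
workloads are then independent.  In the present paper we ask how far
these conditions, and the independence which lies behind them, are
necessary.

Converse results are classical for generalised semi-Markov processes
(Schassberger, 1978, Whittle, 1985, Miyazawa, 1993), for product-form
queueing networks (Chandy \textit{et al}, 1977, Chandy and Martin,
1983), and for networks which are assumed in advance to be
processor-sharing (Bonald and Prouti\`ere, 2002, 2003, Zachary, 2007).
In these results the rates of service are functions of a discrete
state, and the hypothesis concerns the distribution of the whole of
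that state.  They therefore do not tell us, even for the $M/GI/1$
queue, which disciplines make the queue length insensitive.  Pechinkin
(1983) found one which is not symmetric (see also Pechinkin and
Shorgin, 2008), but it requires each workload to be known on arrival.
We are concerned with \emph{blind} disciplines, which discover a
workload only by completing it.  As in Wierman and Zwart (2012), we
require that nothing be remembered from one busy period to the next;
otherwise a discipline could in time learn the workload distribution
exactly.

Our main result concerns \emph{age-based} disciplines, which act on
the classes and attained services of the individuals present.  They
include first-in-first-out, least-attained-service, multilevel and
discriminatory processor sharing, and index rules such as that of
Gittins.  We work in the open networks of Zachary (2007), with
state-dependent arrivals and routing.  We assume that arrival rates
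and mean route lengths are bounded, that the total service rate is
bounded away from zero, and that every class with room for an
individual can receive one.  We show that the only insensitive
age-based disciplines are the processor-sharing disciplines in partial
balance.  We show also that, when the total rate given to each class
is a prescribed function of the occupancy, no blind discipline at all
can make up for a failure of partial balance.  Insensitivity is here
required at all sufficiently small loads, not just at one, and, as in
Zachary's converse, workloads of zero are allowed.

Once a little memory is permitted, insensitivity and independence part
company.  We give a simple modification of LIFO under which the
$M/GI/1$ queue length is geometric for every workload distribution,
while the residual workloads may be dependent.  It further turns out
that this geometric distribution is not the best that can be
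guaranteed in ignorance of the workload distribution.  The usual
alternatives to processor sharing gain for some distributions and lose
for others (Righter and Shanthikumar, 1989, Aalto \textit{et al},
2009).  We construct a single blind discipline which never loses, and
which gains strictly, in the stochastic order, for every
non-exponential distribution on $(0,\infty)$.

The converse theorems are proved by an expansion in light traffic, of
the general kind studied by Reiman and Simon (1989).  The essential
observation is that, in a busy period involving $k$ individuals,
insensitivity supplies exactly as many linear equations as there are
rates of service to be determined.  This is most easily seen for a
single class, which we treat in Section~\ref{sec:single}.  Multi-class
networks are considered in Section~\ref{sec:multi}, and disciplines
with memory in Section~\ref{sec:memory}.

\section{Single-class networks}
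\label{sec:single}

Suppose that, when $n$ individuals are present, further individuals
arrive at rate~$\alpha(n)$ and work is done at total rate~$\beta(n)$.
We assume that, for some capacity $1\le C\le\infty$, we have
$\alpha(n)>0$ if and only if $n<C$, and that
\begin{equation}\label{eq:bounds}
  \sup_{n\ge0}\alpha(n)<\infty, \qquad \inf_{n\ge1}\beta(n)>0.
\end{equation}
Workloads are independent, with a distribution~$\mu$ on $\Rp$ of
mean~$m\in(0,\infty)$.  An individual whose workload is zero leaves at
once and is ignored altogether, so that an atom of $\mu$ at zero
merely thins the arrivals.  The system is initially empty.

The \emph{age} of an individual is the work so far done on it.  A
\emph{discipline} is a measurable rule, the same for all $\mu$, for
dividing the rate~$\beta(n)$ among those present.  It is \emph{blind}
if it starts afresh in each busy period, and uses only the arrivals,
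departures and ages so far observed in that period, together possibly
with independent randomisation.  A blind discipline is
\emph{age-based} if the evolution of the unordered collection of ages,
from any time until the next arrival or departure, is a deterministic
function of the value of this collection at that time.  (Thus ties
between individuals of equal age may be broken arbitrarily.)

By \eqref{eq:bounds}, the busy period has finite mean when $m$ is
small.  Under a blind discipline the system is then regenerative, and
the stationary distribution~$\pi$ of the number present is given by
\begin{equation}\label{eq:regen}
  \frac{\pi(n)}{\pi(0)} = \alpha(0)\,\mu(0,\infty)\,\E L_n, \qquad n\ge1,
\end{equation}
where $L_n$ is the time spent at level~$n$ during a busy period.  We
call the discipline \emph{insensitive} if, for all sufficiently small
$m$, the distribution~$\pi$ depends on $\mu$ only through $m$.  For
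exponential workloads the number present is a birth-and-death process
under every blind discipline.  Insensitivity therefore means that, for
all $\mu$ with small mean,
\begin{equation}\label{eq:insens}
  \frac{\pi(n)}{\pi(0)} = \Phi(n)m^n,
  \qquad\text{where}\quad
  \Phi(n)=\prod_{l=1}^n\frac{\alpha(l-1)}{\beta(l)}.
\end{equation}
Theorem~1 of Zachary (2007) shows that \eqref{eq:insens} holds under
processor sharing whenever its right side is summable.  It shows also
that, given $n$, the residual workloads are then independent, each
with density $\mu(x,\infty)/m$.  The same is true under LIFO.

\begin{theorem}\label{thm:single}
  Suppose that \eqref{eq:bounds} holds.  Then an age-based discipline
  is insensitive if and only if, for every $\mu$, it coincides almost
  surely with processor sharing.
\end{theorem}

\begin{proof}
  Only necessity requires proof.  The first two steps below apply to
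  any insensitive blind discipline.

  \emph{Light traffic.}  Let $w$ be a nonzero finite measure on
  $(0,\infty)$ with finite support, and for small $\eps>0$ define
  $\mu$ by
  \begin{displaymath}
    \mu(x,\infty)=\eps\int e^{-\theta x}\,w(d\theta), \qquad x\ge0.
  \end{displaymath}
  Thus individuals of \emph{type}~$\theta$, having exponential
  workloads with parameter~$\theta$, arrive at rate
  $\eps\alpha(n)w(\{\theta\})$; their types are hidden from the
  discipline.  For a vector $\theta\in(0,\infty)^k$, write $\theta^j$
  for the result of deleting its $j$th component, and write
  $\ell(\theta)=(\theta_1\cdots\theta_k)^{-1}$.  Then $\ell$ is the
  Laplace transform of Lebesgue measure on $\Rp^k$, and
  $m^k=\eps^k\int\ell\,dw^k$, where $w^k$ is the product measure.  We
  shall use \emph{polarisation}: a symmetric function~$h$ such that
  $\int h\,dw^k=0$ for all $w$ is identically zero.  (Take
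  $w=\sum_jw_j\delta_{\theta_j}$ and extract the coefficient of
  $w_1\cdots w_k$.)

  Let $B$ be the length of a busy period and $K$ the number of
  individuals served in it.  We claim that, for each $k\ge1$,
  \begin{equation}\label{eq:tail}
    \E(B;\,K>k)=o(\eps^{k-1}) \qquad\text{as $\eps\to0$}.
  \end{equation}
  Indeed, given the past and the types of those present, the departure
  rate is bounded below and the arrival rate is $O(\eps)$.  Hence the
  time to the next event is dominated by a fixed exponential
  distribution, and that event is an arrival with probability
  $O(\eps)$.  Comparison with a simple random walk shows that each
  moment of $B$ is bounded as $\eps\to0$.  If $K>k$, then at least $k$
  of the first $2k-1$ events after the start of the period are
  arrivals, so that $\PP(K>k)=O(\eps^k)$.  H\"older's inequality, with
  a moment of $B$ of order greater than $k$, now gives
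  \eqref{eq:tail}.  Thus busy periods with $K>k$ contribute
  $o(\eps^k)$ to \eqref{eq:regen}.

  \emph{The system before the first departure.}  Fix an integer $k$
  with $1\le k\le C$.  Run the discipline with arrivals at times
  $0=t_1<t_2<\dots<t_k$, with no further arrivals and with no
  departures.  Label the individuals $1,\dots,k$ uniformly at random,
  and for $t\ge t_k$ let $a(t)\in\Rp^k$ be the vector of their ages.
  Define a symmetric measure on $\Rp^k$ by
  \begin{equation}\label{eq:M}
    M_k(A)=\alpha(0)\cdots\alpha(k-1)\,
    \E\int_{0<t_2<\dots<t_k<t}\I(a(t)\in A)\,dt_2\cdots dt_k\,dt.
  \end{equation}
  Define $J_{k,j}$ in the same way, but with the rate of service
  $\dot a_j(t)$ as a further factor in the integrand.  The total age
  grows at least linearly in $t$, so the Laplace transforms $\hat M_k$
  and $\hat J_{k,j}$ of these measures are finite on $(0,\infty)^k$.
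  We put $\hat M_0=1$.

  Since the discipline is blind, individuals with types~$\theta$
  follow the path $a(\cdot)$ until the first departure, and, given
  this path, they all survive to time~$t$ with probability
  $e^{-\theta\cdot a(t)}$.  The probability of there being no other
  arrivals tends to one as $\eps\to0$.  Hence, by \eqref{eq:regen},
  \eqref{eq:tail} and dominated convergence,
  \begin{equation}\label{eq:top}
    \frac{\pi(k)}{\pi(0)}=\eps^k\int\hat M_k\,dw^k+o(\eps^k).
  \end{equation}
  Comparing this with \eqref{eq:insens} and polarising, we obtain
  $\hat M_k=\Phi(k)\ell$, that is,
  \begin{equation}\label{eq:leb}
    M_k(da)=\Phi(k)\,da.
  \end{equation}
  This holds in particular under processor sharing, for which
  $J_{k,j}=\beta(k)M_k/k$.  We measure the deviation from processor
  sharing by
  \begin{displaymath}
    u_j(\theta)=\theta_j\Bigl(\hat J_{k,j}(\theta)
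    -\frac{\beta(k)\Phi(k)}{k}\,\ell(\theta)\Bigr), \qquad 1\le j\le k.
  \end{displaymath}
  Now $\int_{t_k}^\infty\theta\cdot\dot a(t)\,e^{-\theta\cdot a(t)}\,dt
  =e^{-\theta\cdot a(t_k)}$, and the last individual to arrive has
  label~$j$ with probability $1/k$.  Therefore
  \begin{equation}\label{eq:flux}
    \sum_{j=1}^k\theta_j\hat J_{k,j}(\theta)
    =\frac{\alpha(k-1)}{k}\sum_{j=1}^k\hat M_{k-1}(\theta^j).
  \end{equation}
  Here $\hat M_{k-1}(\theta^j)=\Phi(k-1)\theta_j\ell(\theta)$ and
  $\alpha(k-1)\Phi(k-1)=\beta(k)\Phi(k)$, so that \eqref{eq:flux}
  becomes
  \begin{equation}\label{eq:zero}
    \sum_{j=1}^ku_j(\theta)=0.
  \end{equation}

  \emph{The system after the first departure.}  Now let the discipline
  be age-based.  Call a collection of ages \emph{good} if the
  discipline, started from it, shares its effort equally until the
  next event, however long this takes.  We prove by induction the
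  following statement~$H_k$: almost every $a\in\Rp^k$ is good, and so
  is $(a',0)$ for almost every $a'\in\Rp^{k-1}$.

  Assume $H_l$ for all $l<k$.  Under processor sharing the ages move,
  between events, along a line parallel to a fixed vector with
  positive components.  Suppose that this line has an absolutely
  continuous distribution among all such lines.  Then, whatever
  $\mu$ may be, the ages found by the next event, if it is an arrival,
  have a joint density, as do the ages left behind by it if it is a
  departure.  In either case the new line again has an absolutely
  continuous distribution.  Proceeding from event to event, we see
  that our discipline agrees almost surely with processor sharing
  until level~$k$ is first reached.  The same is true from any time at
  which fewer than $k$ individuals are present and their ages have a
  joint density.

  Hence, for $1\le n<k$, the values of \eqref{eq:regen} under our
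  discipline and under processor sharing differ only through the time
  spent at level~$n$ after level~$k$ is first reached.  By
  \eqref{eq:tail} we may confine attention to $K=k$, in which case all
  $k$ individuals arrive before any departs.  The first departure is
  then that of individual~$j$, at time~$t$, with density
  $\theta_j\dot a_j(t)e^{-\theta\cdot a(t)}$.  Since
  $J_{k,j}\le\beta(k)M_k$, the ages which it leaves behind have a
  joint density, by \eqref{eq:leb}.  The remaining individuals, whose
  residual workloads are independent and exponential, are therefore
  cleared by processor sharing.  Let $T_n(\theta^j)$ be the mean time
  spent at level~$n$ while processor sharing, without arrivals, clears
  individuals with types~$\theta^j$.  The difference between the two
  values of \eqref{eq:regen} is then
  \begin{equation}\label{eq:diff}
    \eps^k\int\sum_{j=1}^ku_j(\theta)T_n(\theta^j)\,w^k(d\theta)+o(\eps^k).
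  \end{equation}
  By \eqref{eq:insens} this difference is zero.  The integrand is
  symmetric in $\theta$, and so
  \begin{equation}\label{eq:system}
    \sum_{j=1}^ku_j(\theta)T_n(\theta^j)=0, \qquad 0\le n<k,
  \end{equation}
  where we have included \eqref{eq:zero} by putting $T_0=1$.

  \emph{Solution of the equations.}  We show that the $k\times k$
  matrix in \eqref{eq:system} is nonsingular when
  $\theta_j=\delta^{-j}$ for all $j$ and $\delta$ is small.  Let
  $1\le n<k$.  During the clearance, the mean time for which precisely
  a given set of $n$ individuals remains is $O(\delta^{n+1})$, unless
  this set is $\{1,\dots,n\}$.  The latter set cannot occur if
  $j\le n$.  If $j>n$ it occurs with probability tending to one as
  $\delta\to0$, for with such probability the individuals leave in
  decreasing order of label.  Thus
  \begin{equation}\label{eq:tri}
    \delta^{-n}T_n(\theta^j)\to c_n\I(j>n),
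    \qquad 0\le n<k,\quad 1\le j\le k,
  \end{equation}
  where $c_0=1$ and $c_n=n/\beta(n)$ for $n\ge1$.  The limiting matrix
  is triangular and nonsingular, as required.

  By continuity the matrix is nonsingular on an open set of
  vectors~$\theta$, on which each $u_j$ must vanish.  Since $u_j$ is
  analytic it vanishes identically, and so $J_{k,j}=\beta(k)M_k/k$.
  Wherever the ages are distinct, and hence $M_k$-almost everywhere,
  an age-based discipline serves individual~$j$ at a rate $r_j(a)$
  determined by the ages.  Thus $J_{k,j}=r_jM_k$, and
  $r_j=\beta(k)/k$ almost everywhere.  It follows that almost all the
  paths in \eqref{eq:M} are those of processor sharing from
  time~$t_k$ onwards, so that $a(t)$ is good for all $t\ge t_k$.  By
  \eqref{eq:leb}, applied for $k$ and for $k-1$, this gives $H_k$.

  Finally, since $H_k$ holds for every $k$, the argument from event to
  event given above shows that the discipline coincides almost surely
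  with processor sharing.
\end{proof}

\begin{rem}
  The proof uses only finite mixtures of exponential distributions,
  and uses the atom at zero only to reduce the arrival rates.  Thus,
  for the $M/GI/1$ queue, processor sharing is the only age-based
  discipline which gives the geometric queue-length distribution for
  all such mixtures and all small arrival rates.  We make no claim
  about a discipline which is tuned to be insensitive at a single
  load.
\end{rem}

\begin{example}
  \emph{Disciplines defined by position.}  In the scheme of Kelly
  (1979), position~$j$ in a queue of $n$ individuals receives a
  proportion~$\gamma(j,n)$ of the effort, and an arrival which brings
  the number to $n$ takes position~$j$ with
  probability~$\delta(j,n)$.  The discipline is symmetric if
  $\gamma=\delta$.  Suppose that it is insensitive, and that
  $\gamma(\cdot,n)=\delta(\cdot,n)$ for $n<k$.  Integrating over the
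  successive intervals in \eqref{eq:M}, we find that
  \begin{displaymath}
    \hat M_k(\theta)=\frac{\Phi(k)\ell(\theta)}{k!}\sum_\sigma
    \frac{\sum_j\delta(j,k)\theta_{\sigma(j)}}
    {\sum_j\gamma(j,k)\theta_{\sigma(j)}},
  \end{displaymath}
  the sum being over permutations.  By \eqref{eq:leb} this sum is
  constant, so that, as a rational function, it has no pole on the
  hyperplane $\sum_j\gamma(j,k)\theta_j=0$.  The terms which are
  singular there are those in which $\sigma$ preserves
  $\gamma(\cdot,k)$.  Hence $\delta(\cdot,k)$, averaged over each set
  of positions with equal rates, must equal $\gamma(\cdot,k)$.  In
  particular, if for each $n$ the nonzero $\gamma(j,n)$ are distinct,
  then insensitivity of the queue length implies symmetry.  We do not
  classify the disciplines in which there are ties.
\end{example}

\section{Multi-class networks}
\label{sec:multi}

Now let there be $N$ classes, let $\vn=(n_1,\dots,n_N)$ record the
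numbers present in each, let $|\vn|=\sum_in_i$, and let $\ve_i$ be the
$i$th unit vector.  The occupancy is confined to a set
$\A\subset\Zp^N$ which is closed under the removal of individuals.
External arrivals to class~$i$ occur at rate~$\nu_i(\vn)$.  On
entering class~$i$ an individual has age zero, and receives an
independent workload with distribution~$\mu^i$ and
mean~$m_i\in(0,\infty)$.  On completing this workload it moves to
class~$j$ with probability~$p_{ij}(\vn)$, where $\vn$ here counts the
\emph{other} individuals present, and with the remaining probability
it leaves.  No transition leads out of $\A$.  An individual whose
workload is zero is routed onwards at once, unseen by the discipline.

We make three assumptions.  First, the rates $\nu_i(\vn)$ are bounded,
and there are finite constants $v_i\ge0$ such that
\begin{equation}\label{eq:open}
  v_i\ge1+\sum_jp_{ij}(\vn)v_j \qquad\text{for all $i$ and $\vn$}.
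\end{equation}
Thus an individual makes on average at most $\max_iv_i$ visits to
classes, and the traffic equations
\begin{displaymath}
  \Lambda_i(\vn)=\nu_i(\vn)+\sum_j\Lambda_j(\vn)p_{ji}(\vn)
\end{displaymath}
have a unique solution, which is bounded.  Second, $\Lambda_i(\vn)>0$
whenever $\vn+\ve_i\in\A$.  Third, the discipline may choose the rates
of service of the individuals present in any way, provided that, when
$\vn\ne0$, their sum lies between a fixed constant $c>0$ and some
finite bound depending on $\vn$.  In particular the total rate given
to each class need no longer be a function of $\vn$.

Blind and age-based disciplines are defined as before, the classes of
the individuals now also being observed.  The busy period again has
finite mean when the $m_i$ are small.  We call the discipline
insensitive if, for all sufficiently small $m_i$, the stationary
distribution~$\pi$ of $\vn$ depends on the $\mu^i$ only through their
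means.

In a \emph{processor-sharing} network each individual in class~$i$ is
served at rate $\phi_i(\vn)/n_i$.  The network is in \emph{partial
balance} if there is a positive function $\Phi$ on $\A$, with
$\Phi(0)=1$, such that
\begin{equation}\label{eq:pb}
  \Phi(\vn)\phi_i(\vn)=\Phi(\vn-\ve_i)\Lambda_i(\vn-\ve_i),
  \qquad \vn\in\A,\quad n_i\ge1.
\end{equation}
(By the uniqueness of the solution of the traffic equations, these
are equivalent to the partial balance equations of Zachary, 2007.)
Theorem~2 of that paper then gives
\begin{equation}\label{eq:pf}
  \frac{\pi(\vn)}{\pi(0)}=\Phi(\vn)\prod_im_i^{n_i}
\end{equation}
whenever the right side is summable, and shows that, given $\vn$, the
residual workloads are independent, with density
$\mu^i(x,\infty)/m_i$ in class~$i$.  On summing \eqref{eq:pb} over
$i$ we see that, under our assumptions, $\Phi$ grows at most
geometrically, so that summability holds for small means.

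\begin{theorem}\label{thm:multi}
  Suppose that the above three assumptions hold.
  \begin{enumerate}
  \item[(a)] If an insensitive blind discipline gives each class~$i$ a
    total rate $\phi_i(\vn)$ depending only on $\vn$, then these rates
    satisfy \eqref{eq:pb} for some positive~$\Phi$.
  \item[(b)] An age-based discipline is insensitive if and only if,
    for all workload distributions, it coincides almost surely with a
    processor-sharing discipline in partial balance.  In particular
    its stationary residual workloads are then conditionally
    independent.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Sufficiency in (b) has just been noted.  Consider therefore an
  insensitive blind discipline, and take
  $\mu^i(x,\infty)=\eps\int e^{-\theta x}\,w_i(d\theta)$, with each
  $w_i$ as before.  External arrivals whose first nonzero workload is
  in class~$i$ and of type~$\theta$ occur at rate
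  $\eps w_i(\{\theta\})(\Lambda_i(\vn)+O(\eps))$.  By \eqref{eq:open},
  an individual which completes a workload acquires another nonzero
  one with probability $O(\eps)$, and otherwise leaves at once.  Hence
  \eqref{eq:tail} holds with the same proof, if $K$ is the number of
  nonzero workloads in the busy period and such transfers are counted
  with the arrivals.

  Fix $\vn\in\A$ with $|\vn|=k\ge1$, and attach classes
  $i(1),\dots,i(k)$ to the labels $1,\dots,k$ so that class~$i$ occurs
  $n_i$ times.  Define $M_{\vn}$ and $J_{\vn,j}$ as in \eqref{eq:M},
  but summing over the possible sequences of classes of the $k$
  arrivals, using the corresponding rates~$\Lambda_i$ in place of
  $\alpha$, and assigning labels at random within classes.  Write
  $w^{\vn}$ for the product of the measures $w_{i(j)}$.  A busy period
  with $K=k$ can reach $\vn$ only by $k$ external arrivals before any
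  completion.  Hence, as in \eqref{eq:top},
  \begin{displaymath}
    \frac{\pi(\vn)}{\pi(0)}=\eps^k\int\hat M_{\vn}\,dw^{\vn}+o(\eps^k).
  \end{displaymath}
  By insensitivity, the left side is unchanged if each $w_i$ is
  replaced by a mass $\int\theta^{-1}w_i(d\theta)$ at the point~$1$.
  Thus $\int\hat M_{\vn}\,dw^{\vn}=\hat M_{\vn}(\one)\int\ell\,dw^{\vn}$,
  where $\one=(1,\dots,1)$.  Polarising within each class, we obtain
  \begin{equation}\label{eq:mleb}
    M_{\vn}(da)=\Phi(\vn)\,da,
    \qquad\text{where}\quad \Phi(\vn)=\hat M_{\vn}(\one)>0.
  \end{equation}

  With this $\Phi$, and with $\Phi(0)=1$, let $\phi_i^*(\vn)$ be the
  rates defined by \eqref{eq:pb}, and put
  \begin{displaymath}
    u_j(\theta)=\theta_j\Bigl(\hat J_{\vn,j}(\theta)
    -\frac{\phi^*_{i(j)}(\vn)\Phi(\vn)}{n_{i(j)}}\,\ell(\theta)\Bigr).
  \end{displaymath}
  The identity \eqref{eq:flux} now reads
  \begin{displaymath}
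    \sum_j\theta_j\hat J_{\vn,j}(\theta)
    =\sum_j\frac{\Lambda_{i(j)}(\vn-\ve_{i(j)})}{n_{i(j)}}\,
    \hat M_{\vn-\ve_{i(j)}}(\theta^j),
  \end{displaymath}
  and again gives
  \begin{equation}\label{eq:mzero}
    \sum_ju_j(\theta)=0.
  \end{equation}
  Under the hypothesis of (a), the sum of the $J_{\vn,j}$ over the
  labels of class~$i$ is $\phi_i(\vn)M_{\vn}$.  Taking
  $\theta_j=\eta_{i(j)}$ in \eqref{eq:mzero}, we find that
  $\sum_i\eta_i(\phi_i(\vn)-\phi_i^*(\vn))=0$ for all positive
  $\eta_i$.  Thus $\phi=\phi^*$, and (a) is proved.

  For (b), note that \eqref{eq:mzero} with $\theta=\one$ gives
  $\sum_i\phi_i^*(\vn)\ge c$.  The processor-sharing network with
  rates~$\phi^*$ therefore satisfies our assumptions, and satisfies
  \eqref{eq:pf}, and hence \eqref{eq:mleb}, with the same~$\Phi$.  We
  compare the given discipline with this one, and argue by induction
  on $k$ as in the proof of Theorem~\ref{thm:single}.  A collection of
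  ages is now good if the discipline started from it uses the rates
  $\phi_i^*(\vn)/n_i$, all of which are positive.  In the argument
  from event to event, a transfer is a departure followed by the
  insertion of an age zero, and so causes no difficulty.

  Assume the inductive hypothesis for all populations less than $k$,
  and let $0<|\vn'|<k$.  Let $T_{\vn'}(\theta^j)$ be the mean time
  spent in state~$\vn'$ while the comparison network clears the
  individuals other than $j$, without arrivals or transfers.  For each
  $\vn$ with $|\vn|=k$, put
  \begin{displaymath}
    h_{\vn,\vn'}(\theta)=\sum_ju_j(\theta)T_{\vn'}(\theta^j).
  \end{displaymath}
  As in \eqref{eq:diff}, the values of $\pi(\vn')/\pi(0)$ in the two
  networks differ by
  \begin{displaymath}
    \eps^k\sum_{|\vn|=k}\int h_{\vn,\vn'}\,dw^{\vn}+o(\eps^k).
  \end{displaymath}
  We do not yet know that this difference is zero, but we do know that
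  it depends only on the means.  The terms of the sum may be separated
  by scaling the $w_i$, and so the argument leading to
  \eqref{eq:mleb} gives
  \begin{equation}\label{eq:h}
    h_{\vn,\vn'}(\theta)=h_{\vn,\vn'}(\one)\,\ell(\theta).
  \end{equation}

  We claim that $u_j(\one)=0$ for every $j$.  By symmetry it is enough
  to show that these numbers sum to zero over each class.  If only one
  class occurs in $\vn$, this is \eqref{eq:mzero}.  Otherwise fix a
  class~$i$ which occurs, let $\vn'=\vn-\ve_i$, and let $\theta_j$
  equal $\eta$ if $i(j)=i$ and $1$ if not.  Then
  \begin{equation}\label{eq:eta}
    h_{\vn,\vn'}(\theta)=
    \frac{\sum_{j:\,i(j)=i}u_j(\theta)}
    {\eta\phi_i^*(\vn')+\sum_{i'\ne i}\phi_{i'}^*(\vn')},
  \end{equation}
  the rate of an empty class being zero.  The denominator stays away
  from zero as $\eta\to0$.  Since the rates of service in state~$\vn$
  are bounded, \eqref{eq:mleb} shows that $|u_j(\theta)|/\ell(\theta)$
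  is at most a constant multiple of $\theta_j$.  Dividing \eqref{eq:h}
  by $\ell(\theta)$ and letting $\eta\to0$, we obtain
  $h_{\vn,\vn'}(\one)=0$.  The claim now follows from \eqref{eq:eta}
  with $\eta=1$.

  By the claim and \eqref{eq:h}, every function $h_{\vn,\vn'}$
  vanishes identically.  For $l=1,\dots,k-1$ in turn, take $\vn'$ to
  be the occupancy formed by the labels $1,\dots,l$.  Together with
  \eqref{eq:mzero} this gives $k$ homogeneous equations for the
  $u_j(\theta)$.  Since all individual rates in the comparison network
  are positive, their matrix has a triangular limit of the form
  \eqref{eq:tri}, with positive constants and for the same reason.
  Hence $J_{\vn,j}=\phi^*_{i(j)}(\vn)M_{\vn}/n_{i(j)}$ for all $j$,
  and the proof is completed as was that of Theorem~\ref{thm:single}.
\end{proof}

\begin{example}
  \emph{Bandwidth-sharing networks.}  Suppose that $\A=\Zp^N$, that
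  the arrival rates are positive constants, and that there are no
  transfers.  Then \eqref{eq:pb} is equivalent to the balance
  condition
  \begin{displaymath}
    \phi_i(\vn)\phi_j(\vn-\ve_i)=\phi_j(\vn)\phi_i(\vn-\ve_j),
    \qquad i\ne j,\quad n_i,n_j\ge1,
  \end{displaymath}
  of Bonald and Prouti\`ere (2003).  They show that the usual fair
  allocations fail this condition in all but special networks.  By
  Theorem~\ref{thm:multi}(a), no blind scheduling of the flows within
  each route can then restore insensitivity.  By
  Theorem~\ref{thm:multi}(b), allowing the allocation to depend on the
  amounts of data already sent yields no insensitive allocations
  beyond their balanced ones.
\end{example}

\section{Disciplines with memory}
\label{sec:memory}

We now specialise to the $M/GI/1$ queue, with arrival rate~$\lambda$,
unit total rate of service, a workload distribution~$\mu$ on
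$(0,\infty)$, and load $\rho=\lambda m<1$.  Write
$\bar F(x)=\mu(x,\infty)$, and let $Q$ have the stationary
distribution of the number present.  Under any symmetric discipline,
\begin{equation}\label{eq:geom}
  \PP(Q=n)=(1-\rho)\rho^n, \qquad n\ge0.
\end{equation}
Both the disciplines constructed below are modifications of LIFO,
under which we think of the individuals as forming a stack, numbered
from the bottom.

\begin{theorem}\label{thm:cyclic}
  There is a blind discipline, not depending on $\lambda$, under which
  \eqref{eq:geom} holds for all $\lambda$ and $\mu$ with $\rho<1$, but
  under which the residual workloads need not be conditionally
  independent.  Specifically, when all workloads equal one, and given
  that $Q=2$, the two residual workloads, listed in random order, have
  strictly negative covariance.
\end{theorem}

\begin{proof}
  Write $V(a)=(a_2-a_1)(a_3-a_1)(a_3-a_2)$.  The discipline is LIFO
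  with one exception.  If the first four arrivals of a busy period all
  precede the first departure, then at the fourth arrival we inspect
  the ages $a=(a_1,a_2,a_3)$ in the bottom three positions.  If
  $V(a)<0$, two of these three individuals, chosen uniformly at
  random, exchange places.

  Given that an inspection takes place, and before any exchange, the
  three pairs formed by an age~$x$ and a workload~$s$ are independent,
  each with distribution proportional to
  $e^{-\lambda x}\I(x<s)\,dx\,\mu(ds)$.  Condition on the unordered
  set of these pairs.  Under LIFO all six arrangements are equally
  likely.  Under our discipline the three arrangements with $V(a)>0$
  are equally likely, and these are the cyclic shifts of one another.
  In either case each position is equally likely to be held by each of
  the three individuals.

  Let $r=(r_1,r_2,r_3)$ be the residual workloads in the three
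  positions after the inspection.  From then on both disciplines are
  LIFO, under which a unit of work done in position~$j$ gives rise to
  a mean time $\rho^{n-j}$ at level $n\ge j$.  Given $r$, the mean
  time at level~$n$ in the rest of the busy period is thus a constant
  plus $\sum_{j\le\min(n,3)}\rho^{n-j}r_j$.  This has the same
  expectation under the two disciplines, and \eqref{eq:geom} follows
  from \eqref{eq:regen}.

  Now let all workloads equal one, so that $r_j=1-a_j$, and $V(r)<0$
  under our discipline.  Consider the integrals of the sum and of the
  product of the two residual workloads, taken over those later times
  in the busy period at which exactly two individuals are present.
  Given $r$, their expectations are respectively of the form
  \begin{displaymath}
    r_1r_2+\tfrac12r_2^2+f_1(r_1)
    \qquad\text{and}\qquad
    \tfrac12r_1r_2^2+f_2(r_1),
  \end{displaymath}
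  where $f_1$ and $f_2$ account for the arrivals which interrupt the
  bottom individual.  The first expression has the same average over
  the three cyclic shifts of $r$ as over all six permutations.  For
  the second, the former average minus the latter is $V(r)/12<0$.
  Under LIFO the two stationary residual workloads are independent and
  uniform on $(0,1)$.  Under our discipline their sum therefore still
  has mean~$1$, while their product has mean less than~$1/4$.
\end{proof}

\begin{rem}
  No measurement of ages is really needed.  We may instead inspect the
  stack at the seventh arrival of a busy period, if this finds three
  individuals who have then been interrupted once, twice and three
  times in some order, and use these counts in place of the ages.  The
  six orders are equally likely, so the proof of insensitivity is
  unchanged.  For unit workloads, the three ages are independent, with
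  densities proportional to $x^{l-1}e^{-\lambda x}$ on $(0,1)$ for the
  counts $l=1,2,3$.  On symmetrising, the mean of $V(r)$ becomes a
  negative multiple of $\int_{(0,1)^3}V(a)^2e^{-\lambda(a_1+a_2+a_3)}da$,
  so that the covariance is again negative.  This discipline adds only
  a finite memory to LIFO.  There is no conflict with the classical
  converse theorems, for the distribution of the contents of this
  memory is not insensitive.
\end{rem}

Since \eqref{eq:geom} holds for exponential workloads under every
blind discipline, no such discipline can improve on it for all~$\mu$.
The next result shows that this is the only obstacle.

\begin{theorem}\label{thm:better}
  There is a blind discipline, not depending on $\lambda$, such that,
  for all $\lambda$ and all $\mu$ on $(0,\infty)$ with $\rho<1$,
  \begin{equation}\label{eq:pgf}
    \E z^Q=\frac{(1-\rho)(1+bz)}{(1+bz)(1-\rho z)-gz(1-z)},
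    \qquad 0\le z\le1.
  \end{equation}
  Here $b=\int(1-e^{-\lambda s})\,\mu(ds)$, and the constant
  $g=g(\lambda,\mu)$ is zero if $\mu$ is exponential and strictly
  positive otherwise.  In the latter case $\PP(Q>n)<\rho^{n+1}$ for
  every $n\ge1$.
\end{theorem}

\begin{proof}
  We first describe a family of ways of serving two individuals.  For
  $t>0$, let $\Delta_t$ be the open triangle
  $\{(x,y):x<t,\ y<t,\ x+y>t\}$.  Let $\Psi_t$ be the set of smooth
  functions~$\psi$ with compact support in $\Delta_t$ whose partial
  derivatives satisfy $|\psi_x|,|\psi_y|\le1/4$.  Suppose that the two
  individuals have positive ages with sum~$t$.  The
  \emph{schedule}~$\psi$ serves them at rates proportional to
  $\frac12-\psi_y$ and $\frac12+\psi_x$ respectively, evaluated at
  their current ages~$(x,y)$, until one of the ages reaches $t$.  It
  then serves that individual alone.  As soon as either individual
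  departs, the other is served to completion.

  Let $(x(s),y(s))$ be the path of the ages from $(x_0,t-x_0)$ in the
  absence of departures, and put
  \begin{displaymath}
    I_t(\psi)=\int_0^t\int_0^\infty\bar F(x(s))\bar F(y(s))\,ds\,dx_0.
  \end{displaymath}
  The inner integral is $\bar F(x_0)\bar F(t-x_0)$ times the mean time
  for which both individuals remain.  Within $\Delta_t$ we have
  \begin{displaymath}
    x_0=\tfrac12(x-y+t)+\psi(x,y), \qquad s=x+y-t.
  \end{displaymath}
  This change of variables is one-to-one, with Jacobian
  $1+\psi_x-\psi_y\ge1/2$.  Whatever $\psi$ may be, the path leaves
  $\Delta_t$ at $(2x_0,t)$ if $x_0<t/2$, and at $(t,2t-2x_0)$ if
  $x_0>t/2$.  These two cases contribute equally, and so
  \begin{displaymath}
    I_t(\psi)=\iint_{\Delta_t}(1+\psi_x-\psi_y)\bar F(x)\bar F(y)\,dx\,dy
    +\iint_{0<x<t<y}\bar F(x)\bar F(y)\,dx\,dy.
  \end{displaymath}
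  Under LIFO, which serves only the second individual, the
  corresponding quantity is the integral of $\bar F(x)\bar F(y)$ over
  $\{0<x<t,\ x+y>t\}$.  This is $I_t(0)$.  Relative to LIFO, the
  schedule~$\psi$ therefore makes a change
  \begin{equation}\label{eq:D}
    D(\psi)=\iint(\psi_x-\psi_y)\bar F(x)\bar F(y)\,dx\,dy,
  \end{equation}
  which is linear in $\psi$.  We do not know its sign, but we can
  estimate it without bias from two independent workloads.  Fix a
  sequence $(\psi_l,\,l\ge1)$ which is dense in $\Psi_1$ in the
  $C^1$ norm.  Then the functions
  $\psi_{l,t}(x,y)=t\psi_l(x/t,y/t)$ are dense in $\Psi_t$.

  We now define the discipline recursively.  Call the first individual
  of a busy period its \emph{leader}, and the second, if there is one,
  its \emph{follower}.  The follower preempts the leader.  Any other
  arrival during the service of either suspends them both and starts a
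  \emph{sub-period}, which lasts until this arrival and all later ones
  have left.  Each sub-period is run, by the same rules, as a busy
  period in its own right.  If the follower departs without having
  been interrupted, then the leader is served to completion, subject
  to these suspensions.

  Otherwise, let $t$ be the sum of the ages of the leader and follower
  when the latter is first interrupted.  We watch the ensuing
  sub-period for the event that its own follower is not interrupted
  and that its own leader is interrupted at least three times in all.
  This event has probability
  \begin{displaymath}
    q=(1-b)\int\sum_{j\ge3}e^{-\lambda s}\frac{(\lambda s)^j}{j!}\,\mu(ds)>0.
  \end{displaymath}
  Given that it occurs, the workloads $S'$ and $S''$ of the second and
  third of these interrupters are independent with
  distribution~$\mu$, and are known by the end of the sub-period.  At
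  that time we choose an index~$l$ with probability $2^{-l}$, write
  $\psi=\psi_{l,t}$, and put
  \begin{displaymath}
    Z=t^{-2}\int_0^{S'}\int_0^{S''}(\psi_x-\psi_y)\,dy\,dx,
  \end{displaymath}
  with $Z=0$ if the event has not occurred.  Note that $|Z|\le1/4$.
  We then serve the original leader and follower, subject again to
  suspensions, by the schedule~$\psi$ with probability $\frac12-Z$,
  and by the schedule~$-\psi$ with probability $\frac12+Z$.  This
  defines a blind discipline which does not involve $\lambda$.

  Consider the time devoted to the leader and follower themselves
  after the arrival of the latter.  Let $\tau_2$ and $\tau_1$ be the
  mean amounts of it, per busy period, during which respectively both
  and just one of them are present.  Under LIFO we have
  $\lambda\tau_2=b\rho$ and $\lambda\tau_1=\rho-b$.  The ages at the
  first interruption of the follower have the defective density
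  $\lambda^2e^{-\lambda(x+y)}\bar F(x)\bar F(y)$.  Given these ages
  and $l$, the sign of the chosen schedule is independent of the two
  residual workloads, and has mean $-2qt^{-2}D(\psi_{l,t})$.  Since
  $\tau_1+\tau_2$ is unaffected by the order of service, it follows
  from \eqref{eq:D} that under our discipline
  $\lambda\tau_2=b\rho-g$ and $\lambda\tau_1=\rho-b+g$, where
  \begin{equation}\label{eq:g}
    g=2q\lambda^3\int_0^\infty e^{-\lambda t}\,t^{-2}
    \sum_{l\ge1}2^{-l}D(\psi_{l,t})^2\,dt\ge0.
  \end{equation}

  If $\mu$ is exponential, then $\bar F(x)\bar F(y)$ is a function of
  $x+y$, and $D$ vanishes.  Suppose conversely that $g=0$.  Then $D$
  vanishes on $\Psi_t$ for almost all $t$, and the corresponding
  triangles cover $(0,\infty)^2$.  Integrating by parts in
  \eqref{eq:D}, we find that the measures $\mu(dx)\,\bar F(y)\,dy$ and
  $\bar F(x)\,dx\,\mu(dy)$ are equal.  Integration over $y$ gives
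  $m\mu(dx)=\bar F(x)\,dx$, so that $\mu$ is exponential.

  It remains to find the distribution of $Q$.  Put
  $G(z)=\lambda\sum_{n\ge1}z^n\,\E L_n$, so that
  $\E z^Q=(1-\rho)(1+G(z))$ by \eqref{eq:regen}.  The leader is served
  for a mean time $b/\lambda$ before it departs or is first
  interrupted.  For $j=1,2$, the mean number of sub-periods which
  start when $j$ of the leader and follower are present is
  $\lambda\tau_j$, and each of them, given the past, is distributed as
  a busy period.  Hence
  \begin{displaymath}
    G(z)=bz+(\lambda\tau_1z+\lambda\tau_2z^2)(1+G(z)),
  \end{displaymath}
  and so
  \begin{displaymath}
    \E z^Q=\frac{1+bz}{1+b}\cdot
    \frac{(1-\rho)(1+b)}{1-(\rho-b+g)z-(b\rho-g)z^2}.
  \end{displaymath}
  This is \eqref{eq:pgf}, and it reduces to \eqref{eq:geom} when
  $g=0$.  It exhibits $Q$ as the sum of a Bernoulli variable and of a
  geometric number of steps, all independent, each step being equal to
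  $1$ or $2$.  The only effect of $g$ is to change some steps from $2$
  to $1$.  If $g>0$ then, for every $n\ge1$, this changes the total
  from $n+1$ to $n$ with positive probability, and the final assertion
  follows.
\end{proof}

\begin{rem}
  From \eqref{eq:pgf}, $\E Q=(\rho-g/(1+b))/(1-\rho)$.  For fixed
  non-exponential $\mu$, the constant \eqref{eq:g} has a positive
  limit as $\rho\to1$, so that the proportional gain persists in heavy
  traffic.  The gain is nevertheless small, and we have not tried to
  optimise it.  Its interest is that, among blind disciplines, the
  insensitive ones are minimax but inadmissible, as is the usual
  estimator of a normal mean in three or more dimensions (Stein,
  1956).  The device of treating some individuals according to what is
  seen of others is that of empirical Bayes methods (Robbins, 1956).
  We do not know whether an age-based discipline can improve uniformly
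  on processor sharing.
\end{rem}

\section*{References}

\begin{list}{}{\leftmargin2em \itemindent-2em \itemsep0pt}\small

\item Aalto, S., Ayesta, U. and Righter, R. (2009). On the Gittins
  index in the $M/G/1$ queue. \textit{Queueing Systems} \textbf{63},
  437--458.

\item Bonald, T. and Prouti\`ere, A. (2002). Insensitivity in
  processor-sharing networks. \textit{Performance Evaluation}
  \textbf{49}, 193--209.

\item Bonald, T. and Prouti\`ere, A. (2003). Insensitive bandwidth
  sharing in data networks. \textit{Queueing Systems} \textbf{44},
  69--100.

\item Chandy, K. M., Howard, J. H. and Towsley, D. F. (1977). Product
  form and local balance in queueing networks. \textit{J. ACM}
  \textbf{24}, 250--263.

\item Chandy, K. M. and Martin, A. J. (1983). A characterization of
  product-form queuing networks. \textit{J. ACM} \textbf{30},
  286--299.

\item Kelly, F. P. (1979). \textit{Reversibility and Stochastic
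  Networks}. Wiley, Chichester.

\item Miyazawa, M. (1993). Insensitivity and product-form
  decomposability of reallocatable GSMP. \textit{Adv. Appl. Prob.}
  \textbf{25}, 415--437.

\item Pechinkin, A. V. (1983). On an invariant queueing system (in
  Russian). \textit{Math. Operationsforsch. Statist. Ser. Optim.}
  \textbf{14}, 433--444.

\item Pechinkin, A. V. and Shorgin, S. Ya. (2008).
  $Geo/G/1/\infty$-queue with one ``nonstandard'' discipline of
  service (in Russian). \textit{Informatika i ee Primeneniya}
  \textbf{2}(1), 55--62.

\item Reiman, M. I. and Simon, B. (1989). Open queueing systems in
  light traffic. \textit{Math. Operat. Res.} \textbf{14}, 26--59.

\item Righter, R. and Shanthikumar, J. G. (1989). Scheduling
  multiclass single server queueing systems to stochastically maximize
  the number of successful departures. \textit{Prob. Eng. Inf. Sci.}
  \textbf{3}, 323--333.

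\item Robbins, H. (1956). An empirical Bayes approach to statistics.
  \textit{Proc. 3rd Berkeley Symp. Math. Statist. Prob.} \textbf{1},
  157--163.

\item Schassberger, R. (1978). Insensitivity of steady-state
  distributions of generalized semi-Markov processes with speeds.
  \textit{Adv. Appl. Prob.} \textbf{10}, 836--851.

\item Stein, C. (1956). Inadmissibility of the usual estimator for the
  mean of a multivariate normal distribution. \textit{Proc. 3rd
  Berkeley Symp. Math. Statist. Prob.} \textbf{1}, 197--206.

\item Whittle, P. (1985). Partial balance and insensitivity.
  \textit{J. Appl. Prob.} \textbf{22}, 168--176.

\item Wierman, A. and Zwart, B. (2012). Is tail-optimal scheduling
  possible? \textit{Operat. Res.} \textbf{60}, 1249--1257.

\item Zachary, S. (2007). A note on insensitivity in stochastic
  networks. \textit{J. Appl. Prob.} \textbf{44}, 238--248.

\end{list}

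\end{document}
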